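# The Number of Regressions Needed for Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how many regressions are needed to cluster $N$ noisy points drawn from $L$ random subspaces of dimension $d$ in $\mathbb R^n$. Methods that regress a few seed points on the data need at least one seed per subspace. We show that $L$ is not the limit. The key step is to query random mixtures of seeds and separate their contributions afterwards. For every arrangement whose affinity is bounded away from one, this gives exact clustering from $O(\kappa\log N)$ matrix–vector products, where $\kappa$ is the redundancy of the arrangement, typically of order $1+Ld/n$. We also prove a lower bound for all adaptive algorithms that solve regressions with arbitrary convex penalties to finite accuracy. For random subspaces, a fixed noise level and polynomially many points, the optimal number of regressions has order $\min\{(Ld/n)\log N,\sqrt{d\log N}\}$.

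## 1 Introduction

Subspace clustering is the problem of sorting data points according to the low-dimensional subspace near which each one lies. Its best known solution, sparse subspace clustering (SSC) [2], regresses each of the $N$ points on all the others. Oswal and Nowak [1] proposed to solve only $k\ll N$ regressions, with an ordered weighted $\ell_1$ (OWL) penalty that makes each regression select many points. They showed that $k=L$ suffices when the $L$ subspaces are orthogonal and noiseless and the number of points is exponential in their dimension. Their experiments suggest large savings for overlapping and noisy subspaces too.

This raises the question of how small $k$ can be, for any penalty and any way of using the solutions. We show that, for a typical arrangement of $L$ subspaces of dimension $d$ spanning $\mathbb R^n$, exact clustering of noisy data needs

$$k\ \asymp\ \min\Big\{\frac{Ld}{n}\log N,\ \sqrt{d\log N}\Big\} \tag{1}$$

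regressions. Theorem 3 gives the precise conditions. In particular, when $n$ is proportional to $Ld$, logarithmically many regressions suffice, however many subspaces there are.

The first term is attained by a simple polynomial-time algorithm, which comes with a guarantee for arbitrary arrangements. The upper bounds use only non-adaptive matrix–vector products, while the lower bound allows adaptively chosen convex programs. Thus, in this setting, no choice of penalty saves more than a constant factor.

### 1.1 Relation to prior work

The guarantees for SSC [3, 4] use $N$ regressions. Thresholding methods [5, 6] read all $N$ columns of the Gram matrix. So does the initialization of $K$-subspaces in [7], which is analyzed for affinities up to $1/2$. Methods based on seeds or subsamples [1, 8] are cheaper, but they need a sampled point in every subspace and hence $k\ge L$. The guarantees for random projections in [9] keep at least $d$ coordinates per point. When the subspaces are known, $\min\{L-1,d+1\}$ designed measurements suffice in the limit of vanishing noise [11]. Theorem 1 can go exponentially below both $L$ and $d$, with unknown subspaces and constant noise. We know of no earlier lower bound that covers adaptive regressions with general convex penalties.

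Traganitis and Giannakis [10] use random mixtures of data points as a dictionary, and theirs is the closest algorithmic idea. Their guarantees concern the quality of the representation rather than recovery of the labels. Our unmixing step is randomized matrix multiplication [12], and the summing of vectors to search for correlations appears in [13].

Query lower bounds for matrix–vector products are known for other problems, such as PCA [14]. Our Lemma 6 is a block version of the projection pursuit bounds of Montanari and Zhou [15], and its proof uses a symmetry argument of Schechtman [16].

### 1.2 Review of SSC and OSC

Let $X=[x_1,\dots,x_N]\in\mathbb R^{n\times N}$. Both SSC and OWL subspace clustering (OSC) solve problems of the form

$$\min_{\beta\in\mathbb R^N} J(\beta),\qquad J(\beta)=\tfrac12\|y-X\beta\|^2+f(\beta). \tag{2}$$

To regress the seed $x_j$ on the other points, take $y=0$ and let $f$ impose $\beta_j=-1$ and penalize the other coordinates. SSC uses the $\ell_1$ norm and OSC uses an OWL norm. We allow every convex $f$.

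**Definition 1.** Fix an accuracy $0<\eta\le N^{-20}$. A *regression* is a query $(y,f)$, where $\|y\|\le1/\eta$ and $f$ is a closed proper convex function that is infinite outside the ball of radius $1/\eta$. A *solver* answers with a triple $(\beta,\nu,X^T\nu)$ such that
$$J(\beta)\le\min J+\eta,\qquad \|\nu-(y-X\beta)\|\le\eta .$$
An algorithm with $k$ regressions sees $X$ only through $k$ such queries. It may be adaptive and randomized, and its guarantee must hold for every solver.

An answer thus consists of the coefficients, the residual, and the correlations of the residual with the data. Matrix–vector products are the cheapest special case. If $f$ is the convex indicator of a single point, one query returns $X^TXb$ for a chosen $b$, or $X^Ty$ for a chosen $y$, up to the accuracy of the solver.

### 1.3 Mixed seeds and their unmixing property

Let $Y\in\mathbb R^{n\times m}$ hold $m$ seeds, and let $A\in\mathbb R^{m\times k}$ have independent standard Gaussian entries. Querying the $k$ columns of $YA$ gives, for each point $x$, the vector $A^Th$, where $h=Y^Tx$. Multiplying by $A/k$ gives an estimate of $h$. This estimate is accurate on small blocks of coordinates even when $k\ll m$.

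**Lemma 1.** *Fix $h\in\mathbb R^m$ and $B\subseteq[m]$ with $|B|\le2g$, and let $t\le g\le k$. With probability at least $1-4e^{-t}$,*
$$\big\|\big((AA^T/k-I)h\big)_B\big\|\le10\sqrt{g/k}\,\|h\| .$$

The proof is in the Appendix. The seeds from the subspace of $x$ carry a fraction at least of order $1/\kappa$ of $\|h\|^2$, where $\kappa$ is the redundancy defined in Section 3.1. This is why $\kappa$ takes the place of $L$.

### 1.4 Orthogonal subspaces example

Suppose that the subspaces are orthogonal, the points are noiseless with uniformly random labels, and arithmetic is exact. Let $y$ be the sum of a pool of $L$ data points. Almost surely, $\langle x_i,y\rangle\ne0$ exactly when the subspace of $x_i$ is represented in the pool.

For two given subspaces, exactly one is represented with probability
$$2\big[(1-1/L)^L-(1-2/L)^L\big]\ge2(1/4-e^{-2})>1/5 .$$
After $k$ disjoint pools, the patterns of zeros therefore identify the clusters with probability at least $1-L^2(4/5)^k$. So the ideal case of [1] needs only $O(\log L)$ queries. With overlap or noise there are no zeros, and Lemma 1 is needed.

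## 2 Algorithm

The algorithm estimates the correlations between all points and $m$ seeds. It groups the seeds, and then assigns each remaining point to a group. The parameters are specified in Section 3.4.

> **Algorithm 1: Subspace clustering with $k$ mixed seeds**
>
> **Input:** access to $X$, integers $m,k,N_0$, and positive numbers $\theta,\tau,p$.
>
> 1. Let $Y=[x_1,\dots,x_m]$. Draw a standard Gaussian matrix $A\in\mathbb R^{m\times k}$.
> 2. Obtain $X^TYA$ with $k$ queries. Set $R=X^TYAA^T/(k\sqrt\theta)$.
> 3. Link seeds $r\neq r'$ if $R_{ir}+R_{ir'}>\tau$ for at least $pN_0/2$ of the indices $i\in\{m+1,\dots,m+N_0\}$. Form the connected components.
> 4. Assign each $i>m$ to the component $B$ that maximizes $|B|^{-1}\sum_{r\in B}R_{ir}^2$.
>
> **Output:** cluster labels.

All queries can be made in one pass over the data. The arithmetic cost, including the queries, is $O(Nk(n+m)+N_0m^2)$.

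## 3 Theoretical results

We first fix the model and then state the three main results. Each is derived from intermediate lemmas, whose proofs are in the Appendix.

### 3.1 Notation and model

There are $L\ge2$ subspaces of dimension $d$ in $\mathbb R^n$, with orthonormal bases $U_\ell$ and projections $P_\ell=U_\ell U_\ell^T$. We assume $n\le N$ and use the Gaussian form of the semi-random model of [3]. The pairs $(z_i,x_i)$ are independent, the label $z_i$ is uniform on $[L]$, and

$$x_i\mid z_i=\ell\ \sim\ \mathcal N(0,\Sigma_\ell),\qquad \Sigma_\ell=\frac{P_\ell}{d}+\frac{\sigma^2}{n}I,\qquad 0\le\sigma\le1 .$$

The signal has mean squared norm $1$ and the noise has mean squared norm $\sigma^2$. For matrices, $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive constants.

| Symbol | Definition | Meaning |
|---|---|---|
| $\alpha$ | $\max_{\ell\ne j}\sqrt{\operatorname{tr}(P_\ell P_j)/d}$ | largest normalized affinity |
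| $\kappa$ | $\lVert P_1+\dots+P_L\rVert$ | redundancy |
| $\zeta$ | $(2\sigma^2+\sigma^4)d/n$ | contribution of noise to correlations |

Always $\max\{1,Ld/n\}\le\kappa\le L$, and $\kappa=1$ for orthogonal subspaces. A *random arrangement* consists of independent, uniformly distributed subspaces. Our algorithms know $n,d,L,\sigma$ and upper bounds on $\alpha$ and $\kappa$, but not the subspaces.

### 3.2 Performance metrics

*Clustering error:* the fraction of mislabeled points, minimized over permutations of the $L$ labels.

*Exact recovery:* the event that the clustering error is zero.

### 3.3 Main results

The first result holds for every arrangement with affinity bounded away from one.

**Theorem 1.** *For all $a\in(0,1)$ and $\gamma>0$ there is a constant $C=C(a,\gamma)$ with the following property. Let $0<\varepsilon\le1/2$ and suppose that*
$$\frac{\alpha^2+\zeta}{1+\zeta}\le a,\qquad d\ge C\log(L/\varepsilon),\qquad N\ge C\,L^{\frac1{1-a}+\gamma}\log(L/\varepsilon).$$
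*Then Algorithm 1 with $k=\lceil C\kappa\log(L/\varepsilon)\rceil$ has expected clustering error at most $\varepsilon$.*

Taking $\varepsilon=N^{-2}$ gives exact recovery with probability at least $1-1/N$ from $O(\kappa\log N)$ queries. Since $\zeta\le3$, any fixed affinity below one is allowed. For instance, two subspaces may share 99% of their dimensions.

The second result applies to all algorithms.

**Theorem 2.** *There is an absolute constant $c>0$ such that a random arrangement has the following property with probability at least $1-12e^{-n}$. Let $\sigma>0$ and $\Lambda=\log(e/\sigma^2)$. Let $0<\varepsilon\le1/100$ with $\log(L/\varepsilon)\le d$. Suppose that*
$$1\le k\le\frac c\Lambda\min\Big\{\frac{Ld}{n}\log\frac L\varepsilon,\ \sqrt{d\log\frac L\varepsilon}\Big\} \tag{3}$$
*and*
$$\varepsilon N\ge10\,nk\log(1/\eta)+L\log L . \tag{4}$$
*Then there is a solver against which every algorithm with $k$ regressions has clustering error greater than $\varepsilon$ with probability at least $1-1/N$. This holds even if the algorithm knows the subspaces.*

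*For $\sigma=0$ the same holds with $\varepsilon=1/100$ and with (3) replaced by $1\le k\le c\min\{Ld/n,\sqrt d\}$.*

Condition (4) says that the data set is large compared with the number of digits in $k$ residuals. When $4d\le n\le Ld$, a random arrangement has $\kappa\asymp Ld/n$ (Lemma 8). Suppose in addition that $\sigma>0$ is fixed, the first term in (3) is the smaller one, and the hypotheses of both theorems hold. Then the number of regressions needed for error $\varepsilon$ has order $(Ld/n)\log(L/\varepsilon)$, and Algorithm 1 is optimal.

For exact recovery we obtain matching bounds whichever term is smaller.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\sigma>0$ and*
$$d\ge C\log N,\qquad 4d\le n\le Ld\le N^{1/3},\qquad e^{-\sqrt N}\le\eta\le N^{-20}.$$
*Write $k_*$ for the right side of (1). With probability at least $1-1/N$ over a random arrangement, both of the following hold.*

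1. *An algorithm that does not know the subspaces achieves exact recovery with probability at least $1-1/N$ from at most $Ck_*$ regressions.*
2. *No algorithm with at most $ck_*/\Lambda$ regressions achieves exact recovery with probability $1/2$.*

When the second term in (1) is the smaller one, the algorithm in part 1 uses exhaustive search after making its queries.

### 3.4 Choice of hyper-parameters

Theorem 1 uses the following values. The constants are not optimized.

- **Scale.** $\theta=\operatorname{tr}\Sigma_\ell^2=(1+\zeta)/d$.
- **Tolerances.** Choose $0<\omega<(1-a)/4$ with $\frac{1-\omega}{1-a-2\omega}\le\frac1{1-a}+\gamma$, and put $\delta=\omega/12$.
- **Seeds.** Put $t=C_0\log(L/\varepsilon)$, $g=\lceil C_1t\rceil$ and $m=gL$. Here $C_1$ is large in terms of $\delta$, and $C_0$ is large in terms of $C_1$.
- **Queries.** We need $k\ge16000\,g\kappa/\delta^2$.
- **Threshold.** For a large constant $T_0=T_0(a,\omega)$, put
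$$T=T_0+\frac{(a+\omega)(1-\omega)}{1-a-2\omega}\log L,\qquad \tau=2\sqrt T,\qquad p=\frac{e^{-T/(1-\omega)}}L,\qquad N_0=\Big\lceil\frac{12t}p\Big\rceil .$$

Then $1/p$ is a constant times $L^{(1-\omega)/(1-a-2\omega)}$. For $C$ large, the hypotheses of Theorem 1 give $N\ge m+N_0$ and make $d/t$ as large as we need.

### 3.5 Proof of Theorem 1

In this proof and in Lemmas 2–4, we multiply the data by $\theta^{-1/4}$ and keep the same notation. Put $a_{\ell j}=\operatorname{tr}(\Sigma_\ell\Sigma_j)$ and $\Sigma_+=\sum_j\Sigma_j$. Since $\theta\ge1/d$ and $\kappa\ge Ld/n$,

$$a_{\ell\ell}=1,\qquad a_{\ell j}\le a\ \ (j\ne\ell),\qquad \|\Sigma_\ell\|\le\frac2{\sqrt d},\qquad \operatorname{tr}\Sigma_\ell\le2\sqrt d,\qquad \|\Sigma_+\|\le\frac{2\kappa}{\sqrt d}.$$

As $d\ge t$, it follows that

$$2\operatorname{tr}(\Sigma_+\Sigma_\ell)+3t\,\|\Sigma_+\|\,\|\Sigma_\ell\|\le20\kappa . \tag{5}$$

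Let $B_\ell$ be the set of seeds with label $\ell$. By Chernoff's bound, $g/2\le|B_\ell|\le2g$ for all $\ell$, except with probability $2Le^{-t}$. We condition on seed labels with this property.

Let $R$ denote the matrix in Step 2 computed without solver error. Then $R_{ir}=\langle x_i,\tilde x_r\rangle$, where $\tilde x_r=YAA^Te_r/k$. The next lemma says that the vectors $\tilde x_r$ behave like the seeds themselves.

**Lemma 2.** *With probability at least $1-8m^2Le^{-t}$, for all seeds $r\ne r'$ and all $\ell$,*
$$\big|(\tilde x_r+\tilde x_{r'})^T\Sigma_\ell(\tilde x_r+\tilde x_{r'})-a_{\ell z_r}-a_{\ell z_{r'}}\big|\le\omega .$$

So the variance of $R_{ir}+R_{ir'}$ is close to $2$ on some cluster exactly when the two seeds share a label. A high threshold detects this.

**Lemma 3.** *Condition on $Y$ and $A$ satisfying the conclusion of Lemma 2. With probability at least $1-m^2e^{-t}$, Step 3 links exactly the pairs of seeds with equal labels. This remains true if the entries of $R$ are changed arbitrarily by at most $\delta$.*

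**Lemma 4.** *Fix $i>m$. With probability at least $1-10Le^{-t}$, the mean of $R_{ir}^2$ over $r\in B_\ell$ is uniquely maximized at $\ell=z_i$. This remains true under the same changes to $R$.*

Except with probability $e^{-t}$, all entries of $A$ and the norms of all unscaled points are at most $N$ in absolute value. On this event the queries are admissible, and the solver changes each entry of $R$ by at most $\sqrt d\,N^2\eta\le\delta$.

By the three lemmas, the probability that the components differ from the sets $B_\ell$, or that a given point is misassigned, is at most $25g^2L^3e^{-t}$. This is at most $\varepsilon$ when $C_0$ is large. ∎

### 3.6 Proof of Theorem 2

A regression depends on the data in a complicated way. The first step shows that, whatever the penalty, its answer is determined by one vector in $\mathbb R^n$ and one linear measurement of each point.

**Lemma 5.** *There are a set $\mathcal G\subset\mathbb R^n$ with $|\mathcal G|\le\eta^{-9n}$, maps $b_f:\mathbb R^N\to\mathbb R^N$ that do not depend on $X$, and a solver with the following property. Whenever $\|X\|\le1/\eta$, the answer to $(y,f)$ has $\nu\in\mathcal G$ and $\beta=b_f(X^T\nu)$.*

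The second step shows that no $k$ directions can distinguish many subspaces at once. Let $\mathrm{St}(n,k)$ be the set of $n\times k$ matrices with orthonormal columns. For a matrix $M$ with $k$ columns and singular values $s_1,\dots,s_k$, put
$$\psi(M)^2=\sum_{j=1}^k(s_j-1)^2 .$$

**Lemma 6.** *With probability at least $1-12e^{-n}$, a random arrangement satisfies, for all $1\le k\le d/100$ and all $V\in\mathrm{St}(n,k)$,*
$$\frac1L\sum_{\ell=1}^L\psi\Big(\sqrt{n/d}\;U_\ell^TV\Big)^2\le C\Big(\frac{k^2}d+\frac{nk}{Ld}\Big).$$

The term $k^2/d$ is what a fixed $V$ achieves. The term $nk/(Ld)$ bounds the gain from adapting $V$ to the subspaces. These are the sources of the two terms in (1).

**Lemma 7.** *Assume the conclusion of Lemma 6 and the hypotheses of Theorem 2. For every fixed $V\in\mathrm{St}(n,k)$, every rule that predicts $z_i$ from $V^Tx_i$ errs with probability at least $4\varepsilon$.*

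Use the solver of Lemma 5 and fix the random choices of the algorithm. For a sequence $\boldsymbol\nu=(\nu_1,\dots,\nu_k)\in\mathcal G^k$, let $\hat z^{\boldsymbol\nu}$ be the labeling produced when the $j$-th query $(y_j,f_j)$ receives the answer
$$\big(b_{f_j}(X^T\nu_j),\ \nu_j,\ X^T\nu_j\big).$$
If the algorithm is undefined on these answers, use any fixed labeling. When $\|X\|\le1/\eta$, the actual output equals $\hat z^{\boldsymbol\nu}$ for some $\boldsymbol\nu$.

Fix $\boldsymbol\nu$ and a permutation of the labels. Choose $V\in\mathrm{St}(n,k)$ whose range contains $\nu_1,\dots,\nu_k$. Then $\hat z^{\boldsymbol\nu}$ is a function of the vectors $u_i=V^Tx_i$. Given these vectors, the true labels are independent, and point $i$ is mislabeled with probability at least
$$e(u_i)=1-\max_\ell\mathbb P(z_i=\ell\mid u_i).$$
The $u_i$ are independent, and $\mathbb E\,e(u_i)\ge4\varepsilon$ by Lemma 7. So the number of mistakes stochastically dominates a $\mathrm{Binomial}(N,4\varepsilon)$ variable. By Chernoff's bound, it is at most $\varepsilon N$ with probability at most $e^{-\varepsilon N}$.

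Since $\mathbb E\|X\|_F^2\le2N$, we have $\mathbb P(\|X\|>1/\eta)\le2N\eta^2$. A union bound and (4) now show that the clustering error is at most $\varepsilon$ with probability at most
$$L!\,\eta^{-9nk}e^{-\varepsilon N}+2N\eta^2\le\eta+2N\eta^2\le1/N .\qquad∎$$

### 3.7 Proof of Theorem 3

We need the parameters of a random arrangement, and a second algorithm for the case of very high redundancy.

**Lemma 8.** *If $4d\le n\le Ld$, a random arrangement has $\kappa\le144\,Ld/n$ and $\alpha^2\le0.3$ with probability at least $1-CL^2e^{-cn}$.*

**Lemma 9.** *Let $\alpha^2\le a<1$. There is $C=C(a)$ such that, if $d\ge C\log N$ and $N\ge CL^2d^2\log^3N$, then at most $C\sqrt{d\log N}$ queries give exact recovery with probability at least $1-1/N$.*

The hypotheses of Theorem 3 force $N$ to be large, and the conclusions of Lemmas 6 and 8 hold together with probability at least $1-1/N$. We work on this event.

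For part 1, note that $\zeta\le3/4$, so $(\alpha^2+\zeta)/(1+\zeta)\le0.6$. Apply Theorem 1 with $a=0.6$, $\gamma=1/2$ and $\varepsilon=N^{-2}$. Its condition on $N$ holds because $N\ge L^3d^3$. This gives exact recovery from $O((Ld/n)\log N)$ queries. Lemma 9 also applies, because $L^2d^2\le N^{2/3}$. We use whichever algorithm makes fewer queries.

For part 2, the case $k=0$ is trivial. Otherwise apply Theorem 2 with $\varepsilon=N^{-1/10}$. Then $\frac1{10}\log N\le\log(L/\varepsilon)\le\log N$, so (3) holds when $c$ is small. Also $nk\le N^{1/3}\log N$ and $\log(1/\eta)\le\sqrt N$. The right side of (4) is therefore $O(N^{5/6}\log N)$, which is less than $\varepsilon N=N^{9/10}$. ∎

## 4 Conclusion

The number of regressions needed for subspace clustering is governed by the redundancy of the subspaces rather than by their number. Mixed seeds give exact clustering from $O(\kappa\log N)$ matrix–vector products at any fixed affinity below one. For noisy data on random subspaces, no adaptive sequence of convex regressions improves on (1) by more than a constant factor.

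Two questions remain open. For noiseless data, our upper and lower bounds differ by a factor of up to $\log N$. For very redundant arrangements, we do not give a polynomial-time algorithm that attains the bound $\sqrt{d\log N}$.

## Appendix

### A. Properties of Gaussian vectors

**(F1) Quadratic forms** [17, Lemma 1]. Let $w\sim\mathcal N(0,S)$, $M\succeq0$, $\mu=\operatorname{tr}(SM)$ and $b\ge\|S\|\|M\|$. With probability at least $1-2e^{-t}$,
$$|w^TMw-\mu|\le2\sqrt{\mu bt}+2bt,\qquad\text{and hence}\qquad w^TMw\le2\mu+3bt .$$

**(F2) Singular values** [18]. Let $n_1\ge n_2$. The singular values of a standard Gaussian $n_1\times n_2$ matrix lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ with probability at least $1-2e^{-u^2/2}$.

**(F3) Chaining** [19, Theorem 8.1.6]. Suppose that a process on a metric space has increments whose subgaussian norm is at most $K$ times the distance. Let $\mathrm{Cov}(v)$ be the covering number at radius $v$. With probability at least $1-2e^{-u^2}$, the oscillation of the process is at most
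$$CK\Big(\int_0^\infty\sqrt{\log\mathrm{Cov}(v)}\,dv+u\cdot\mathrm{diam}\Big).$$

**(F4) Bhattacharyya distance.** For densities $q,q'$, put $\rho(q,q')=\int\sqrt{qq'}$ and $D=-\log\rho$. The Cauchy–Schwarz and Jensen inequalities give
$$\rho^2\le2\int\min(q,q'),\qquad D\le\tfrac12\mathrm{KL}(q\,\|\,q').$$
For centered Gaussians we use the covariances as arguments. If $\lambda_j$ are the eigenvalues of $\Gamma^{-1}\Gamma'$, then $D(\Gamma,\Gamma')=\frac12\sum_j\log\cosh(\frac12\log\lambda_j)$. By [20], $\sqrt D$ is a metric on positive definite matrices.

**(F5) A decomposition.** If $G$ is a standard Gaussian matrix and $h$ is a unit vector, then
$$GG^Th=\chi(\chi h+\xi),$$
where $\chi=\|G^Th\|$, and $\xi\sim\mathcal N(0,I-hh^T)$ is independent of $\chi$. This holds because $G^Th$ and $(I-hh^T)G$ are independent.

### B. Proof of Lemma 1

Assume $\|h\|=1$. By (F5),
$$(AA^T/k-I)h=(\chi^2/k-1)h+(\chi/k)\xi .$$
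By (F1), with probability at least $1-4e^{-t}$ we have $|\chi^2/k-1|\le4\sqrt{t/k}$, $\chi^2\le5k$ and $\|\xi_B\|^2\le2|B|+3t\le7g$. The norm on $B$ is then at most $(4+\sqrt{35})\sqrt{g/k}\le10\sqrt{g/k}$. ∎

### C. Proof of Lemma 2

Write $\|v\|_\ell^2=v^T\Sigma_\ell v$. The vector $x_r+x_{r'}$ has covariance $\Sigma_{z_r}+\Sigma_{z_{r'}}$. Apply (F1) with $\mu\le2$ and $b=8/d$. Since $d/t$ is large,
$$\big|\,\|x_r+x_{r'}\|_\ell^2-a_{\ell z_r}-a_{\ell z_{r'}}\big|\le\delta .$$

Next, $\tilde x_r-x_r=Yw$, where $w=(AA^T/k-I)e_r$. Lemma 1 gives $\|w_{B_j}\|^2\le100g/k$ for all $j$. Given such an $A$, the vector $Yw$ is centered Gaussian with covariance
$$\sum_j\|w_{B_j}\|^2\,\Sigma_j\preceq(100g/k)\,\Sigma_+ .$$
By (F1) and (5), $\|\tilde x_r-x_r\|_\ell^2\le2000g\kappa/k\le\delta^2$.

All these estimates hold simultaneously with probability at least $1-8m^2Le^{-t}$. By the triangle inequality for $\|\cdot\|_\ell$, the deviation in the lemma is then at most $\delta+4\sqrt3\,\delta+4\delta^2\le12\delta=\omega$. ∎

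### D. Proof of Lemma 3

Fix $r\ne r'$. The variables $Z_i=R_{ir}+R_{ir'}$, for $i>m$, are independent. Given $z_i=\ell$, the variable $Z_i$ is centered Gaussian, with variance within $\omega$ of $a_{\ell z_r}+a_{\ell z_{r'}}$. After perturbation, the count in Step 3 lies between the number of $i$ with $Z_i>\tau+1$ and the number with $Z_i>\tau-1$.

If $z_r=z_{r'}$, the variance is at least $2-\omega$ on that cluster. For $T_0$ large,
$$\mathbb P(Z_i>\tau+1)\ge\frac1L\exp\Big(-\frac{\tau^2}{4-4\omega}\Big)=p .$$

If $z_r\ne z_{r'}$, the variance is at most $1+a+\omega$ on two clusters and at most $2a+\omega$ on the others. For $T_0$ large,
$$\mathbb P(Z_i>\tau-1)\le\frac2L\exp\Big(-\frac{2T}{1+a+2\omega}\Big)+\exp\Big(-\frac T{a+\omega}\Big).$$
Since $\omega<(1-a)/4$, we have $2/(1+a+2\omega)>1/(1-\omega)$. So the first term is at most $p/8$ for $T_0$ large. The second term is also at most $p/8$, because the choice of $T$ gives
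$$T\Big(\frac1{a+\omega}-\frac1{1-\omega}\Big)\ge\log(8L).$$

By Chernoff's bound, each pair is decided wrongly with probability at most $e^{-pN_0/12}\le e^{-t}$. A union bound over pairs finishes the proof. ∎

### E. Proof of Lemma 4

Let $z_i=\ell$ and $v_j=x_i^T\Sigma_jx_i$. By (F1) and (5), we have $|v_j-a_{\ell j}|\le\delta$ for all $j$, and $\sum_jv_j\le20\kappa$.

Given $x_i$, the vector $h=Y^Tx_i$ has independent entries $h_r\sim\mathcal N(0,v_{z_r})$. Since $|B_j|\ge C_1t/2$, (F1) gives
$$(1-\delta)v_j\le\frac{\|h_{B_j}\|^2}{|B_j|}\le(1+\delta)v_j\qquad\text{for all }j .$$
In particular, $\|h\|^2\le80g\kappa$.

The $i$-th row of $R$ is $(AA^T/k)h$, and $A$ is independent of $h$. By Lemma 1, the mean squared difference between this row and $h$ on each $B_j$ is at most
$$\frac{100g}k\cdot\frac{80g\kappa}{g/2}\le\delta^2 .$$

These estimates hold together with probability at least $1-10Le^{-t}$. After perturbation, the root mean square of the row is at least $1-3\delta$ on $B_\ell$. On every other block it is at most
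$$\sqrt{(a+\delta)(1+\delta)}+2\delta\le\frac{1+a}2+3\delta .$$
This is smaller than $1-3\delta$, because $\delta<(1-a)/48$. ∎

### F. Proof of Lemma 5

Let $\mathcal G$ be an $\eta^6/2$-net of the ball of radius $2\eta^{-2}$ in $\mathbb R^n$, of size at most $(1+8\eta^{-8})^n\le\eta^{-9n}$. Put $\tilde f=f+\frac{\eta^3}2\|\cdot\|^2$, and let $\tilde J$ be the corresponding objective. Then $J\le\tilde J\le J+\eta/2$. Define
$$b_f(w)=\arg\min_\beta\ \big\{\tilde f(\beta)-\langle w,\beta\rangle\big\}.$$
By strong convexity, $b_f$ is $\eta^{-3}$-Lipschitz.

If $\|X\|>1/\eta$, the solver answers exactly. Otherwise, let $\beta^*$ minimize $\tilde J$ and put $\nu^*=y-X\beta^*$. Then $\|\nu^*\|\le2\eta^{-2}$, and the optimality condition gives $\beta^*=b_f(X^T\nu^*)$. The solver rounds $\nu^*$ to a nearest point $\nu\in\mathcal G$ and sets $\beta=b_f(X^T\nu)$.

The residual is accurate, because
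$$\|\nu-(y-X\beta)\|=\|\nu-\nu^*+X(\beta-\beta^*)\|\le(1+\eta^{-5})\,\eta^6/2\le\eta .$$
For any $\beta'$, the definition of $b_f$ gives
$$\begin{aligned}\tilde J(\beta')&\ge\langle\nu,y-X\beta'\rangle-\tfrac12\|\nu\|^2+\tilde f(\beta')\\&\ge\langle\nu,y-X\beta\rangle-\tfrac12\|\nu\|^2+\tilde f(\beta)\\&=\tilde J(\beta)-\tfrac12\|y-X\beta-\nu\|^2 .\end{aligned}$$
Hence $J(\beta)\le\min J+\eta/2+\eta^2/2\le\min J+\eta$. ∎

### G. Proof of Lemma 6

Fix $k$. The number $\psi(M)$ is the Frobenius distance from $M$ to the set of matrices with orthonormal columns. So $\psi$ is 1-Lipschitz. Also $\psi(M)\le\|M^TM-I\|_F$, since $|s-1|\le|s^2-1|$ for $s\ge0$.

**Gaussian bases.** Let $G_1,\dots,G_L$ be independent standard Gaussian $n\times d$ matrices, let $G=[G_1,\dots,G_L]$, and put
$$F(V)^2=\sum_\ell\psi\big(G_\ell^TV/\sqrt d\big)^2 .$$
Then $F(V)=\Phi(G^TV)$, where $\Phi$ is $d^{-1/2}$-Lipschitz in the Frobenius norm. For a fixed $V_0$ we have $\mathbb EF(V_0)^2\le Lk(k+1)/d$. By Gaussian concentration,
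$$F(V_0)\le\sqrt{2Lk^2/d}+\sqrt{2nk/d}$$
with probability at least $1-e^{-nk}$.

Given $V,V'\in\mathrm{St}(n,k)$, choose an orthogonal matrix $O$ such that $V^TV'O$ is symmetric and positive semidefinite. Put $V''=V'O$. Then $F(V'')=F(V')$ and
$$\|V-V''\|^2=2-2s_{\min}(V^TV')\le\|V-V'\|^2 .$$
The inequality follows by applying $V-V'$ to a singular vector of $V^TV'$ for its least singular value.

The matrices $V_\pm=(V\pm V'')/2$ satisfy $V_+^TV_-=0$, so $G^TV_+$ and $G^TV_-$ are independent. Given $G^TV_+=W$, the increment $F(V)-F(V')$ therefore has the law of
$$\Phi(W+\bar G^TV_-)-\Phi(W-\bar G^TV_-),$$
where $\bar G$ is a fresh copy of $G$. This is an odd function of $\bar G$, so it has mean zero. Its Lipschitz constant is at most $\|V-V'\|/\sqrt d$. Hence the increment has subgaussian norm at most $C\|V-V'\|/\sqrt d$.

The covering number of $\mathrm{St}(n,k)$ at radius $v$ in operator norm is at most $(1+2/v)^{nk}$, and its diameter is at most $2$. By (F3) with $u=\sqrt{nk}$,

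$$\sup_VF(V)\le C\sqrt{(Lk^2+nk)/d}\qquad\text{with probability at least }1-3e^{-nk}. \tag{6}$$

**Orthonormal bases.** Write $G_\ell=\sqrt n\,U_\ell H_\ell$ with $H_\ell=(G_\ell^TG_\ell/n)^{1/2}$. The $U_\ell$ form a random arrangement and are independent of the $H_\ell$. Condition on the $U_\ell$. Choose $V$ to maximize $\sum_\ell\psi(M_\ell)^2$, where $M_\ell=\sqrt{n/d}\,U_\ell^TV$, and call the maximum $Z^2$.

Take polar decompositions $M_\ell=Q_\ell S_\ell$ with $Q_\ell\in\mathrm{St}(d,k)$, and put $E_\ell=(Q_\ell^TH_\ell^2Q_\ell)^{1/2}$. The matrix $G_\ell^TV/\sqrt d=H_\ell M_\ell$ has the same singular values as $E_\ell S_\ell$.

Now $nE_\ell^2$ is a $k\times k$ Wishart matrix with $n$ degrees of freedom. By rotation invariance, $\mathbb E(E_\ell-I)^2$ is a multiple of the identity. Its trace is at most $\mathbb E\|E_\ell^2-I\|_F^2=k(k+1)/n$. Since $\|S_\ell\|_F^2\le2k+2\psi(M_\ell)^2$,
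$$\mathbb E\sum_\ell\|(E_\ell-I)S_\ell\|_F^2\le\frac{4k}n(Lk+Z^2).$$
We now use Markov's inequality, the Lipschitz property of $\psi$, and $k\le d/100\le n/100$. With conditional probability at least $1/2$,
$$F(V)\ge Z-\sqrt{\frac{8k}n(Lk+Z^2)}\ge\frac Z2-3\sqrt{Lk^2/d}.$$

Comparing with (6), we get $Z^2\le C(Lk^2+nk)/d$ except with probability $6e^{-nk}$. Summing over $k\ge1$ finishes the proof. ∎

### H. Proof of Lemma 7

For $c$ small, the hypotheses give $k\le d/100$. Given label $\ell$, the vector $V^Tx_i$ has covariance $\Gamma_\ell=V^T\Sigma_\ell V$. Put $\Gamma_0=(1+\sigma^2)I/n$ and $K_\ell=\mathrm{KL}(\Gamma_\ell\|\Gamma_0)$. If $s_j$ are the singular values of $M_\ell=\sqrt{n/d}\,U_\ell^TV$, then
$$K_\ell=\frac12\sum_j(\lambda_j-1-\log\lambda_j),\qquad\lambda_j=\frac{s_j^2+\sigma^2}{1+\sigma^2}.$$

The number $\lambda_j$ lies between $s_j^2$ and $1$. If $s_j\ge1/2$, it follows that
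$$\lambda_j-1-\log\lambda_j\le s_j^2-1-2\log s_j\le5(s_j-1)^2 .$$
If $s_j<1/2$ and $\sigma>0$, the same quantity is at most $\log(2/\sigma^2)\le4\Lambda(s_j-1)^2$.

For $\sigma>0$ we therefore have $K_\ell\le\frac52\Lambda\,\psi(M_\ell)^2$. By Lemma 6 and (3), for $c$ small,
$$K:=\frac1L\sum_\ell K_\ell\le\frac1{120}\log\frac L\varepsilon .$$

**Case $L\ge1/\varepsilon$.** The mutual information between $z_i$ and $V^Tx_i$ is at most $K\le\frac1{60}\log L$. By Fano's inequality, the error probability is at least $1-(K+\log2)/\log L\ge1/2$.

**Case $L<1/\varepsilon$.** Here $K\le\frac1{60}\log(1/\varepsilon)$. More than $2L/3$ labels have $K_\ell\le3K$, and from these we can form at least $L/4$ disjoint pairs. For each such pair, (F4) and the triangle inequality through $\Gamma_0$ give $D(\Gamma_\ell,\Gamma_j)\le6K$. By (F4) again, the two error probabilities of any rule on such a pair sum to at least $e^{-12K}/2$. The overall error probability is thus at least
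$$\tfrac18e^{-12K}\ge\tfrac18\varepsilon^{1/5}\ge4\varepsilon .$$

**Noiseless case.** Let $\sigma=0$. For $c$ small, Lemma 6 shows that more than $2L/3$ labels have $\psi(M_\ell)^2\le1/100$. For these labels all $s_j\ge1/2$, so $K_\ell\le1/40$. The pairing argument gives error probability at least $\frac18e^{-1/10}\ge4/100$. ∎

### I. Proof of Lemma 8

Realize the subspaces as the ranges of the matrices $G_\ell$ from Appendix G. By (F2), except with probability $CLe^{-cn}$, we have $s_{\min}(G_\ell)\ge\sqrt n/4$ for all $\ell$, and $\|G\|\le3\sqrt{Ld}$. Then $P_\ell\preceq16G_\ell G_\ell^T/n$, so $\kappa\le16\|G\|^2/n\le144Ld/n$.

For $j\ne\ell$, the ratio $\operatorname{tr}(P_\ell P_j)/d$ is the average of $\|P_ju\|^2$ over the columns $u$ of $U_\ell$. Each column is a normalized Gaussian vector independent of $P_j$, and $d/n\le1/4$. By (F1), $\|P_ju\|^2\le0.3$ except with probability $Ce^{-cn}$. A union bound, with a smaller $c$, finishes the proof. ∎

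### J. Proof of Lemma 9

Put $t=30\log N$ and $k=2\lceil C_2\sqrt{dt}\,\rceil$, where $C_2=C_2(a)$ is large. For $C$ large, $C_2t\le k\le d/4$. Draw a standard Gaussian $n\times k$ matrix $V$ and query $X^TV$.

Given $V$, the features $u_i=V^Tx_i$ are independent samples from the mixture density $q=\frac1L\sum_\ell\varphi_{\Gamma_\ell}$. Here $\Gamma_\ell=V^T\Sigma_\ell V$, and $\varphi_\Gamma$ is the density of $\mathcal N(0,\Gamma)$. By (F1) and (F2), the following hold except with probability $N^{-3}$:

- the queries are admissible, and each $\Gamma_\ell$ has spectrum in $[1/16,8]$;
- $\|u_i\|^2\le40k$ for all $i$;
- the solver changes each $u_i$ by at most $N^{-10}$.

**The components are separated.** Fix $\ell\ne j$ and let $\Delta=P_\ell-P_j$, so that $\|\Delta\|\le1$ and $\operatorname{tr}\Delta^2\le2d$. Split $V=[V_1,V_2]$ into equal halves. The statistic
$$Z=(V_1V_1^Tx)^T\Delta\,(V_2V_2^Tx)$$
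is a function of $V$ and $V^Tx$.

Let $x\sim\mathcal N(0,\Sigma_\ell)$ and $h=x/\|x\|$. By (F5), $Z$ has the sign of
$$h^T\Delta h+\frac{h^T\Delta\xi_1}{\chi_1}+\frac{h^T\Delta\xi_2}{\chi_2}+\frac{\xi_1^T\Delta\xi_2}{\chi_1\chi_2}.$$
We have $\mathbb E\,x^T\Delta x\ge1-a$. By (F1) and the Gaussian tail bound, the following hold for $b=1,2$, except with probability $Ce^{-t}$:
$$x^T\Delta x\ge\frac{1-a}2,\qquad\|x\|^2\le3,\qquad\chi_b^2\ge\frac k4,\qquad|h^T\Delta\xi_b|\le\sqrt{2t},$$
$$\|\Delta\xi_2\|^2\le7d,\qquad|\xi_1^T\Delta\xi_2|\le\sqrt{14dt}.$$
The first of the four terms is then at least $(1-a)/6$. The absolute values of the other three sum to at most $4\sqrt{2t/k}+4\sqrt{14dt}/k$, which is smaller when $C_2$ is large. So $Z>0$. Symmetrically, $Z<0$ with the same probability when $x$ has label $j$.

It follows that $\mathbb E_V\int\min(\varphi_{\Gamma_\ell},\varphi_{\Gamma_j})\le N^{-28}$. By Markov's inequality, this integral is at most $N^{-19}$ for all pairs, except with probability $N^{-7}$. By (F4),

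$$D(\Gamma_\ell,\Gamma_j)\ge9\log N\qquad\text{for all }\ell\ne j . \tag{7}$$

From now on we condition on a matrix $V$ that satisfies (7) and the spectral bounds.

**Estimating the mixture.** We use the standard likelihood argument for a finite class of densities; see [21]. Take an $N^{-10}$-net, in operator norm, of the symmetric matrices with spectrum in $[1/16,8]$. Let $\Theta$ be the set of $L$-tuples from this net whose pairwise distances $D$ are at least $8\log N$. Then $\log|\Theta|\le CLk^2\log N$.

The algorithm chooses the tuple $(\hat\Gamma_1,\dots,\hat\Gamma_L)\in\Theta$ whose uniform mixture $\hat q$ has the largest likelihood at the observed features. It assigns each point to the most likely component.

By (7) and (F4), the true tuple, rounded to the net, belongs to $\Theta$. Rounding and solver error each change every log density at every sample by at most $N^{-2}$. Hence
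$$\sum_i\log\frac{\hat q(u_i)}{q(u_i)}\ge-1 .$$
For a fixed mixture $q'$, Markov's inequality applied to $\prod_i\sqrt{q'(u_i)/q(u_i)}$ shows that this inequality has probability at most $e^{1/2}\rho(q,q')^N$. By a union bound over $\Theta$, except with probability $N^{-2}$,
$$1-\rho(q,\hat q)\le CLk^2\log N/N .$$

**Matching the components.** By the triangle inequality for $\sqrt D$, each $\ell$ has at most one $j$ with $\rho(\Gamma_\ell,\hat\Gamma_j)>N^{-2}$. Subadditivity of the square root then gives
$$\rho(q,\hat q)\le\frac1L\sum_{\ell,j}\rho(\Gamma_\ell,\hat\Gamma_j)\le\frac1L\sum_\ell\max_j\rho(\Gamma_\ell,\hat\Gamma_j)+LN^{-2}.$$
So each $\ell$ has an index $j(\ell)$ with
$$1-\rho(\Gamma_\ell,\hat\Gamma_{j(\ell)})\le CL^2k^2\log N/N\le c_1/k^2 .$$
The assumption on $N$ lets us take $c_1$ as small as we wish. By (7), the map $\ell\mapsto j(\ell)$ is a bijection.

By the formula in (F4), the eigenvalues of $\Gamma_\ell^{-1}\hat\Gamma_{j(\ell)}$ are within $C\sqrt{c_1}/k$ of $1$. For $c_1$ small, the two log densities therefore differ by at most $1/2$ whenever $\|u\|^2\le40k$.

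Consequently a point with label $\ell$ is assigned correctly unless $\varphi_{\Gamma_j}(u_i)\ge e^{-2}\varphi_{\Gamma_\ell}(u_i)$ for some $j\ne\ell$. By Markov's inequality and (7), this has probability at most $eLN^{-9}$. A union bound over the points, together with the earlier exceptional events, gives total failure probability at most $1/N$. ∎
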